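\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Separation times with unknown variance]{The longest separation time for the penalty method with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Metropolis Hastings MCMC in which the log acceptance ratio $D$ is seen only through $m$ independent $N(D,\sigma^2)$ samples, with $\sigma$ unknown. Nicholls, Fox and Muir Watt showed that the penalty method with an estimated variance follows a coupled exact chain for order $m^{3/2}$ steps. We ask how long any rule based on the same samples can do so. For bounded $D$ the answer is
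\[
\exp\{(2+o(1))\,m^3\log^2 m/\sigma^2\},
\]
and for unrestricted $D$ the constant $2$ becomes $1/2$. These times are attained without knowledge of $\sigma$, at acceptance rates tending to those of the noise-free algorithm. Neither constant can be improved for all $\sigma$, and the order of the exponent cannot be improved on any interval of $\sigma$. We also find the sharp constants when the variance of the sample mean stays fixed as $m$ grows. With $m=8$ and $\sigma=1$, an explicit rule follows an exact chain for more than $10^{166}$ steps on average, on every target.
\end{abstract}
\maketitle

\section{Introduction}

Many MCMC simulations must make do with an estimate of the log acceptance ratio $D$. If the estimate is normal with known variance, the penalty method of Ceperley and Dewing 1999~\cite{CD} removes the resulting bias exactly. In practice the variance is estimated from the same $m$ samples as $D$. Ceperley and Dewing wrote down the detailed balance equation for this case and gave approximate solutions. Nicholls, Fox and Muir Watt 2012~\cite{NFM} proposed to judge such approximations by a \emph{separation time}, the number of steps for which the approximate chain produces the very same states as a coupled exact chain. They found order $m$ for the uncorrected rule, and order $m^{3/2}$ when the sample variance is put into the penalty.

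How long can the separation time be, if we may use any function of the same samples and couple to any exact chain? We answer this question with matching bounds. The logarithm of the best separation time has order $m^3\log^2m$, and we find its constant.

The construction starts from a weight which satisfies detailed balance for every variance, but which is unbounded and so is not a probability. We truncate it in a way that preserves detailed balance, and then average it over the direction of the residual vector. The average stays below one until the noise reaches a size of order $m\log m$, and the chains cannot separate before that happens. For the converse we continue the detailed balance equation analytically in the variance.

In Section~\ref{sec:rules} we construct the averaged rules, and in Section~\ref{sec:known} we relate them to earlier algorithms. Section~\ref{sec:sep} gives the coupling and states the two theorems. Section~\ref{sec:ex} has two numerical examples, and a short discussion follows. The theorems are proved in the appendices.

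\section{Averaged randomized acceptance rules}\label{sec:rules}

\subsection{The setting}
For a target $\pi$ and proposal density $q$, let
\[
D=D(\theta,\theta')=\log\frac{\pi(\theta')q(\theta',\theta)}{\pi(\theta)q(\theta,\theta')}.
\]
At each update we receive $m\ge5$ fresh independent samples $W_i\sim N(D,\sigma^2)$. A \emph{rule} is a measurable function $a(W;\theta,\theta')\in[0,1]$ giving the acceptance probability. It may not depend on $\pi$ or $\sigma$. Write $A(D,\sigma)$ for its mean, and $v=\sigma^2/m$. Detailed balance says that the mean for a move is $e^D$ times the mean for its reverse.

The Metropolis function $g(u)=\min\{1,e^u\}$ satisfies
\begin{equation}\label{eq:g}
g(u)=e^ug(-u),\qquad g(u)\le e^{u/2},\qquad g(u+t)\le e^{|t|}g(u).
\end{equation}
With $X=\overline W$, the known-variance penalty method accepts with probability $g(X-v/2)$. Call its mean $A_P(D,v)$.

Apply to $W/\sqrt m$ an orthogonal matrix with first row $m^{-1/2}(1,\dots,1)$. The result is
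\[
(X,Y,Z)\in\R\times\R\times\R^{m-2},\qquad (X,Y,Z)\sim N(De_1,vI_m).
\]
Let
\[
\rho^2=Y^2+|Z|^2=\frac1m\sum_i(W_i-\overline W)^2,\qquad N^2=(X-D)^2+\rho^2 .
\]
Then $N^2/v\sim\chi^2_m$. The variable $U=Y/\rho$ is one coordinate of a uniform point on the unit sphere of $\R^{m-1}$, independent of $(X,\rho)$. The density of $\sqrt{1-U^2}$ is proportional to $t^{m-3}(1-t^2)^{-1/2}$, so
\begin{equation}\label{eq:cap}
t^{-(m-2)}\Pr\big(\sqrt{1-U^2}\le t\big)\ \text{ is nondecreasing on }(0,1].
\end{equation}

\subsection{Reflection and averaging}
Fix $c>0$ and put
\[
\kappa=\frac{1+c^2}{2c},\qquad \gamma=\frac{\sqrt{1+c^2}}{2c}.
\]
Let $F(u,r)$ be a measurable function such that, for constants $C$ and $K$,
\begin{equation}\label{eq:F}
F(u,r)=e^uF(-u,r),\qquad |F(u,r)|\le C\,g(u)\,\I_{r\le K}.
\end{equation}
Define the weight $f=e^{\kappa Y}F(X-cY,|Z|)$ and its conditional mean given $(X,\rho)$,
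\begin{equation}\label{eq:h}
h(x,\rho)=\E\Big[e^{\kappa\rho U}F\big(x-c\rho U,\rho\sqrt{1-U^2}\big)\Big].
\end{equation}
The function $h$ involves neither $D$ nor $\sigma$. It satisfies detailed balance on every ball of noise values.

\begin{lemma}\label{lem:db}
For all $D$, $\sigma$ and $R$,
\[
\E_{D}\big[h(X,\rho)\I_{N\le R}\big]=e^D\,\E_{-D}\big[h(X,\rho)\I_{N\le R}\big],
\]
where on each side $N$ is measured from the true mean.
\end{lemma}

\begin{proof}
Write $X=D+\xi$, and reflect the noise by
\[
(\xi',Y')=(\xi,Y)-\frac{2(\xi-cY)}{1+c^2}\,(1,-c).
\]
This involution preserves $N$ and the law of the noise. We have $\xi'-cY'=-(\xi-cY)$ and $\kappa Y'=\kappa Y+\xi-cY$. By Eqn~\ref{eq:F},
\[
e^{\kappa Y}F(D+\xi-cY,|Z|)=e^D\,e^{\kappa Y'}F(-D+\xi'-cY',|Z|).
\]
Multiply by $\I_{N\le R}$ and take expectations. Since $N$ is a function of $(X,\rho)$, we may replace $f$ by $h$ on both sides.
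\end{proof}

\subsection{The size of the averaged weight}
When $\rho$ is large, the condition $|Z|\le K$ confines the residual direction to two small caps. Their area offsets the growth of $e^{\kappa Y}$.

\begin{lemma}\label{lem:size}
For $\rho\ge K$,
\[
|h(x,\rho)|\le C\,(K/\rho)^{m-2}\min\Big\{\cosh(\kappa\rho),\ e^{\gamma\sqrt{x^2+\rho^2}}\Big\}.
\]
\end{lemma}

\begin{proof}
By Eqn~\ref{eq:cap} the integrand in Eqn~\ref{eq:h} is nonzero with probability at most $(K/\rho)^{m-2}$. The first bound follows from $g\le1$ and the symmetry of $U$. For the second, Eqn~\ref{eq:g} gives
\[
e^{\kappa y}g(x-cy)\le e^{x/2+y/(2c)}\le e^{\gamma\sqrt{x^2+y^2}}.\qedhere
\]
\end{proof}

\subsection{An explicit rule}
We can arrange that $h\le1$ for small $\rho$ as well. For $\Omega$ uniform on the unit sphere of $\R^{m-2}$, let
\[
J(t)=\E\cos(t\Omega_1)=\Gamma(m/2-1)\,(2/t)^{m/2-2}J_{m/2-2}(t).
\]
Then $|J|\le1$. Also $J\ge0$ on $[0,j]$, where the first positive zero $j$ of the Bessel function exceeds its order $m/2-2$ (Watson 1944~\cite[\S15.3]{Watson}). Choose $K\le j/\kappa$ and
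\begin{equation}\label{eq:explicit}
F(u,r)=g(u)\,J(\kappa r)\,\I_{r\le K}.
\end{equation}

\begin{algorithm}[Averaged rule]\label{alg:avg}
From state $\Theta_t=\theta$:
\begin{enumerate}
\item Draw $\theta'\sim q(\theta,\cdot)$ and $W_1,\dots,W_m$. Compute $X$ and $\rho$.
\item Evaluate the one-dimensional integral $h(X,\rho)$ in Eqn~\ref{eq:h}.
\item Move to $\theta'$ with probability $\min\{1,h(X,\rho)\}$, and otherwise remain at $\theta$.
\end{enumerate}
\end{algorithm}

For the choice in Eqn~\ref{eq:explicit}, $h\ge0$ everywhere. The function $e^{\kappa y}J(\kappa|z|)=\E e^{\kappa y+i\kappa\Omega\cdot z}$ is harmonic on $\R^{m-1}$, so its mean on any sphere about the origin is $1$. It is nonnegative on spheres of radius at most $j/\kappa$. Hence
\begin{equation}\label{eq:harm}
0\le h(x,\rho)\le1\qquad\text{for all $x$ and all }\rho\le j/\kappa .
\end{equation}

The mean of $h$ is easy to find. Tilting by $e^{\kappa Y}$ moves the mean of $Y$ to $\kappa v$, so
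\[
\E\,e^{\kappa Y}g(X-cY)=e^{\kappa^2v/2}A_P(D,(1+c^2)v).
\]
Since $\E J(\kappa|Z|)=e^{-\kappa^2v/2}$ and $Z$ is independent of $(X,Y)$,
\begin{equation}\label{eq:mean}
\left|\frac{\E\, h(X,\rho)}{A_P(D,(1+c^2)v)}-1\right|\le e^{\kappa^2v/2}\Pr(\chi^2_{m-2}>K^2/v).
\end{equation}

\section{Known acceptance rules}\label{sec:known}

The Penalty Estimate method of Ceperley and Dewing 1999~\cite{CD} replaces $v$ in $g(X-v/2)$ by its usual estimate. Their more accurate `Bessel' formula is built on an unbiased estimator of $e^{-v/2}$, and our factor $J$ is that estimator, rescaled and with one degree of freedom fewer. They report a relative error in detailed balance of about $0.15(v/m)^2$ for the Bessel formula. They found no exact solution, and remark that numerical searches turned up more accurate approximate ones.

For $c=1$ and $F=g$ the weight is $f=\min\{e^X,e^Y\}$. This is the universal rule of Ball et al.\ 2003~\cite{Ball}, with their integral over the error distribution replaced by one draw. Nicholls et al.\ 2012~\cite{NFM} recognize it as a randomized algorithm with an involution, and note that it is not exact for normal errors. The pointwise identity in Lemma~\ref{lem:db} is an instance of their `very detailed balance'. What we add is the restriction $|Z|\le K$, followed by Rao--Blackwellization. If $f$ is simply scaled by a constant and capped at one, the cap is reached when $X$ and $Y$ are of order one, an event of probability $e^{-O(m)}$ for fixed $D$ and $\sigma$.

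Exact methods using a random number of samples are available when the samples have known bounds, as in Zhang et al.\ 2020~\cite{Zhang} and Sanderski et al.\ 2026~\cite{Sanderski}. Jacob and Thiery 2015~\cite{JT} show why unbounded inputs obstruct nonnegative unbiased estimation. Alquier et al.\ 2016~\cite{Alquier} and Medina-Aguayo et al.\ 2016~\cite{Medina} bound the error of a given noisy rule. We know of no earlier bound that applies to all rules in the present setting.

Two further devices are borrowed. Appendix B deconvolves an acceptance function, as Seita et al.\ 2016~\cite{Seita} do for the Barker test. Appendix C reduces to a two-state target, as Zhang et al.\ do in their bound on batch size.

\section{Separation times}\label{sec:sep}

Call a Markov chain $\Theta^*$ \emph{exact} if its kernel leaves $\pi$ invariant. We consider step-by-step couplings, in which $\Theta$ and $\Theta^*$ are both Markov with respect to one filtration and $\Theta_0=\Theta_0^*\sim\pi$. The couplings in \cite{NFM} are of this kind. Let $T=\min\{t:\Theta_t\ne\Theta^*_t\}$. The \emph{separation time} $\tau$ of a rule is the supremum of $\E T$ over all exact chains and all such couplings.

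Suppose that $|D|\le L\le\infty$ for all proposals, that $h\ge0$, and that
\begin{equation}\label{eq:safe}
h(x,\rho)\le1\quad\text{whenever }(x-D)^2+\rho^2\le R^2\text{ for some }|D|\le L .
\end{equation}

\begin{algorithm}[Coupling]\label{alg:couple}
While $\Theta_t=\Theta^*_t=\theta$:
\begin{enumerate}
\item Draw one proposal $\theta'$, one set of samples $W$, and $V_t\sim U(0,1)$.
\item The chain $\Theta$ accepts if $V_t\le\min\{1,h(X,\rho)\}$.
\item The chain $\Theta^*$ accepts if $V_t\le h(X,\rho)\I_{N\le R}$.
\end{enumerate}
After separation the chains continue independently.
\end{algorithm}

The chain $\Theta^*$ needs $D$ and serves only for analysis. It is exact by Lemma~\ref{lem:db} and Eqn~\ref{eq:safe}. The two decisions agree when $N\le R$, so for every target
\begin{equation}\label{eq:tau}
\tau\ge 1/\Pr(\chi^2_m>R^2/v).
\end{equation}
The same argument allows a symmetric state-dependent $\sigma(\theta,\theta')$, with $v$ replaced by its supremum.

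We now let $m$ grow. Fix $b\in[0,1/2]$ and write
\[
\sigma=m^bs,\qquad M=(1-b)\,m\log m .
\]
The case $b=0$ is that of \cite{NFM}. The case $b=1/2$ is the strong noise regime of \cite{CD}, in which $v=s^2$ stays fixed. For an interval $I=[s_1,s_2]$ with $0<s_1<s_2<\infty$, define the worst-case exponent of a rule by
\[
\Lambda_m(I,L)=\inf\ \frac{v}{M^2}\log\tau .
\]
The infimum is over $s\in I$ and all targets and proposals with $|D|\le L$. When $b=0$ we have $M^2/v=m^3\log^2m/\sigma^2$.

\begin{theorem}\label{thm:upper}
There is a sequence of rules, depending only on $m$ and $b$, such that for every $I$ and every finite $L$,
\[
\liminf_{m}\Lambda_m(I,L)\ge2
\qquad\text{and}\qquad
\liminf_{m}\ \inf_{D\in\R,\,s\in I}\frac{A(D,\sigma)}{A_P(D,v)}\ge1 .
\]
Another such sequence satisfies the same acceptance bound, and has $\liminf_m\Lambda_m(I,\infty)\ge1/2$ for every $I$.
\end{theorem}

For $b<1/2$ the rules are those of Eqn~\ref{eq:explicit} (Appendix A). For $b=1/2$ the inflated variance in Eqn~\ref{eq:mean} would lower the acceptance rate, and a different $F$ avoids this loss (Appendix B).

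A rule that never accepts is trivially exact, so the converse needs a mild condition. Call a sequence of rules \emph{nondegenerate} if there is an $s_*>0$ such that, on a two-point state space with $D=0$ and $\sigma=m^bs_*$, the mean acceptance probabilities in both directions stay bounded away from zero.

\begin{theorem}\label{thm:lower}
Let $\Gamma=1-s_1^2/s_2^2$. Every nondegenerate sequence of rules satisfies
\[
\limsup_m\Lambda_m(I,L)\le\frac{2}{\Gamma},\qquad \limsup_m\Lambda_m(I,\infty)\le\frac1{2\Gamma}.
\]
Here $L$ is any positive number if $b<1/2$, and $L\ge s_2^2/2$ if $b=1/2$.
\end{theorem}

The proof is in Appendix C. The rules in this theorem may be tuned to $I$, so the order $M^2/v$ cannot be improved even when $\sigma$ is known to within one percent. Since $\Gamma\to1$ as $I$ widens, the constants in Theorem~\ref{thm:upper} are the largest that one sequence can achieve on all intervals.

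It also follows that, for a fixed sample size $m_0$, no rule that is not almost everywhere zero satisfies detailed balance for all $|D|\le L$ and $\sigma\in I$. If one did, we could apply it to the first $m_0$ of $m$ samples and get $\tau=\infty$ with $b=0$. So the equation of Ceperley and Dewing has no nontrivial exact solution.

\section{Examples}\label{sec:ex}

Both examples use Eqn~\ref{eq:explicit} with $c=\kappa=C=1$, and hold for every target. The logarithm of $(K/\rho)^{m-2}\cosh\rho$ is convex in $\rho$, so on an interval we need only check the bound of Lemma~\ref{lem:size} at the endpoints. We use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pr(\chi^2_n>x)\le(ex/n)^{n/2}e^{-x/2}\qquad(x>n).
\end{equation}

First take $\sigma=1$, as in the Penalty Estimate experiment of \cite{NFM}, with $m=8$ and $K=2$. Here $j=5.13\ldots$, so Eqn~\ref{eq:harm} covers $\rho\le5$. The function $(2/\rho)^6\cosh\rho$ is below $0.31$ at $\rho=5$ and below $0.71$ at $\rho=10$. Thus Eqn~\ref{eq:safe} holds with $R=10$ and $L=\infty$, and
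\[
\tau\ge1/\Pr(\chi^2_8>800)>10^{166}.
\]
By Eqn~\ref{eq:mean}, $\E h$ is the acceptance probability of the known-variance penalty method with four samples, up to a relative error below $2\times10^{-5}$.

Next take strong noise, $v=1$, with $m=32$ and $K=8$. Now $j>14$, and $(8/\rho)^{30}\cosh\rho<1$ at $\rho=14$ and at $\rho=60$. Hence
\[
\tau\ge1/\Pr(\chi^2_{32}>3600)>10^{741}.
\]
The mean $\E h$ is within $0.6\%$ of the acceptance probability of the penalty method with sixteen samples. For comparison, the empirical error formula of \cite{CD} gives about $1.5\times10^{-4}$ for the Bessel rule at these values.

In both examples, capping $h$ at one changes its mean by at most $e^v\Pr(N>R)^{1/2}$, by the Cauchy--Schwarz inequality.

\section{Discussion}

With normal samples, an unknown variance rules out exactness at any fixed sample size. The unavoidable error is nevertheless very small, and a handful of samples puts it far below rounding error. Asymptotically this accuracy costs nothing in acceptance rate.

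The limit in Theorem~\ref{thm:lower} does not come from our choice of coupling alone. Appendix C bounds the defect in detailed balance from below, and on two states this defect gives a bias in the equilibrium distribution.

The results depend on the noise model. Lemma~\ref{lem:db} uses only spherical symmetry, but we make no claim for samples that are merely approximately normal. We have also left open the best constant for a rule tuned to one known interval $I$. For bounded $D$ it lies between $2$ and $2/\Gamma$.

\appendix

\section{Attaining the bound when $b<1/2$}

The following lemma is used here and in Appendix B.

\begin{lemma}\label{lem:radius}
Fix $c$, $C$ and $K_0$, and let $K=K_0m^b$. Suppose that for large $m$ Eqn~\ref{eq:F} holds, $h\ge0$ everywhere, and $h\le1$ for $\rho\le2K$. Then Algorithm~\ref{alg:avg} satisfies
\[
\liminf_m\Lambda_m(I,\infty)\ge\frac1{2\kappa^2},\qquad
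\liminf_m\Lambda_m(I,L)\ge\frac{2c^2}{1+c^2}\quad(L<\infty).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ and let $\rho_1=(1-\epsilon)M/\kappa$. Then
\[
(m-2)\log(\rho_1/K)=(1+o(1))M .
\]
The convex function $\log C+\kappa\rho-(m-2)\log(\rho/K)$ equals $O(\sqrt m)-(m-2)\log2$ at $\rho=2K$, and equals $-(\epsilon+o(1))M$ at $\rho=\rho_1$. By Lemma~\ref{lem:size}, for large $m$ we have $h\le1$ whenever $\rho\le\rho_1$. So Eqn~\ref{eq:safe} holds with $L=\infty$ and $R=\rho_1$.

If $\rho>\rho_1$ and $\sqrt{x^2+\rho^2}\le(1-\epsilon)M/\gamma$, the second bound in Lemma~\ref{lem:size} gives $h\le e^{-(\epsilon+o(1))M}$. So for finite $L$, Eqn~\ref{eq:safe} holds with $R=(1-\epsilon)M/\gamma-L$.

In both cases $R^2/(vm)\to\infty$ uniformly on $I$. Eqns~\ref{eq:tau} and \ref{eq:chernoff} give $\log\tau\ge(1-o(1))R^2/(2v)$. Let $\epsilon\to0$ and note that $1/(2\gamma^2)=2c^2/(1+c^2)$.
\end{proof}

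Let $b<1/2$, fix $c$ and $I$, and use Eqn~\ref{eq:explicit} with $K=2s_2m^b$. For large $m$ we have $2K\le j/\kappa$, so Lemma~\ref{lem:radius} applies by Eqn~\ref{eq:harm}.

For the acceptance rate, note that $K^2/v\ge4m$, so $\Pr(\rho>K)\to0$. Eqn~\ref{eq:g} gives $|f|\le g(D)e^{|X-D|+(\kappa+c)|Y|}$. By the Cauchy--Schwarz inequality, $\E[h\,\I_{\rho>K}]=o(1)g(D)$. Since $h\le1$ for $\rho\le K$,
\[
A(D,\sigma)\ge\E h-o(1)g(D).
\]
As $v\to0$, Eqn~\ref{eq:g} shows that $A_P(D,v)$ and $A_P(D,(1+c^2)v)$ are both $(1+o(1))g(D)$. Eqn~\ref{eq:mean} now gives $A\ge(1-o(1))A_P$, uniformly in $D\in\R$ and $s\in I$.

A diagonal choice removes the tuning. Build the $n$th family for $I=[1/n,n]$ and $L=n$, with $c=n$. Choose increasing integers $m_n$ beyond which its bounds hold to within $1/n$, and use it for $m_n\le m<m_{n+1}$. This gives the first sequence in Theorem~\ref{thm:upper}. Keeping $c=1$ gives the second.

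\section{Attaining the bound when $b=1/2$}

Fix $c>0$, $\delta\in(0,1/4)$ and $\bar v>s_2^2$. We first undo the extra smoothing caused by the term $cY$. For $\epsilon>0$ and $w\ge0$, define $\varphi_w$ by its two-sided Laplace transform
\[
\int\varphi_w(z)e^{-pz}\,dz=\exp\Big\{\frac{\epsilon^4}{16}-\epsilon^4\big(p-\tfrac12\big)^4-\frac w2\,(p^2-p)\Big\}.
\]
The right side is entire and decays rapidly on vertical lines. Inverting on $\re p=\pm2$ shows that $e^{2|z|}\varphi_w(z)$ is bounded, and continuous in $w$ in the supremum norm. Inverting on $\re p=1/2$ shows that $e^{-z/2}\varphi_w(z)$ is real and even.

Put $G_w=g*\varphi_w$. Then $G_w(u)=e^uG_w(-u)$. By Eqn~\ref{eq:g}, $|G_w|\le Cg$ for $w$ in any bounded set. Multiplying transforms gives
\begin{equation}\label{eq:deconv}
\E\,G_w(u-Q)=G_0(u)\qquad\text{for }Q\sim N(w/2,w).
\end{equation}
The function $\varphi_0$ has integral one. It equals $e^{\epsilon^4/16+z/2}\epsilon^{-1}H(z/\epsilon)$, where $H$ has Fourier transform $e^{-t^4}$ and decays faster than any exponential. Thus $\int(e^{|z|}-1)|\varphi_0(z)|\,dz\to0$ as $\epsilon\to0$, and we can fix $\epsilon$ so that
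\[
|G_0-g|\le\delta g .
\]

Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\bar v]$ and to $0$ on $[2\bar v,\infty)$. With $w=r^2/m$, define
\[
F(u,r)=e^{-\kappa^2w/2}\Big\{(1-3\delta)\,\psi(w)\,G_{c^2w}(u)+\delta\,g(u)\,\I_{w\le3\bar v}\Big\}.
\]
This satisfies Eqn~\ref{eq:F} with $K=\sqrt{3\bar vm}$ and $C$ independent of $m$. Write $h=(1-3\delta)h_1+\delta h_2$ accordingly. Let $h_2^+\ge h_2$ be $h_2$ with the indicator removed.

Put $\hat w=\rho^2/m$. We claim that, uniformly in $x\in\R$ and $\rho\le2K$,
\begin{align}
h_1(x,\rho)&=\psi(\hat w)\,G_0(x-\hat w/2)+o(1)g(x),\label{eq:h1}\\
h_2^+(x,\rho)&=\E\,g\big(x-N(c\kappa\hat w,c^2\hat w)\big)+o(1)g(x).\label{eq:h2}
\end{align}
It is enough to consider sequences along which $\hat w\to w_0$. Then $(y,w)=(\rho U,\hat w(1-U^2))$ converges in law to $(N(0,w_0),w_0)$. Comparing even moments with those of a normal gives $\E e^{t\rho U}\le e^{t^2\rho^2/(2(m-1))}$, which is bounded for each $t$.

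After division by $g(x)$, the two integrands are bounded by a multiple of $e^{(\kappa+c)|y|}$. They are locally equicontinuous in $(y,w)$, uniformly in $x$, by Eqn~\ref{eq:g} and the continuity of $\varphi_w$. So we may pass to the limit law uniformly in $x$. Under that law the factor $e^{\kappa y-\kappa^2w_0/2}$ tilts $cy$ to $N(c\kappa w_0,c^2w_0)$. This gives Eqn~\ref{eq:h2}. Since $c\kappa w_0=w_0/2+c^2w_0/2$, Eqn~\ref{eq:deconv} gives Eqn~\ref{eq:h1}.

We can now check the hypotheses of Lemma~\ref{lem:radius} for large $m$. For $\rho\le2K$,
\[
h\le(1-3\delta)(1+\delta)+\delta+o(1)<1 .
\]
For $\rho\le K$ we have $h_2=h_2^+$, which is at least a fixed positive multiple of $g(x)$, while $h_1\ge-o(1)g(x)$. So $h\ge0$ there.

For $\rho\ge K$, the condition $\rho\sqrt{1-U^2}\le K$ forces $\rho-K\le\rho|U|\le\rho$. Let
\[
\Psi=\tfrac12\sum_\pm e^{\pm\kappa\rho}g(x\mp c\rho),\qquad P(t)=\Pr\big(\sqrt{1-U^2}\le t\big).
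\]
By Eqn~\ref{eq:g},
\begin{align*}
|h_1|&\le Ce^{(\kappa+c)K}\,\Psi\,P\big(\sqrt{2/3}\,K/\rho\big),\\
h_2&\ge e^{-3\kappa^2\bar v/2}e^{-(\kappa+c)K}\,\Psi\,P(K/\rho).
\end{align*}
Eqn~\ref{eq:cap} gives $|h_1|/h_2\le e^{O(\sqrt m)}(2/3)^{(m-2)/2}\to0$. Hence $h\ge0$ everywhere, and Lemma~\ref{lem:radius} applies.

Finally, the event $|\hat w-v|\le m^{-1/4}$ is independent of $X$, and its probability tends to one uniformly on $I$. On it, Eqn~\ref{eq:h1} gives
\[
1\ge h(X,\rho)\ge(1-4\delta-o(1))\,g(X-v/2).
\]
Therefore $A\ge(1-4\delta-o(1))A_P$ uniformly in $D$. The diagonal choice of Appendix A, now with $\delta\to0$ as well, completes the proof of Theorem~\ref{thm:upper}.

\section{The limit on separation times}

Take the state space $\{0,1\}$ with $\pi(1)/\pi(0)=e^D$, and always propose the other state. Let $a$ and $a'$ be the rules for $0\to1$ and $1\to0$, as functions of the rotated sample in $\R^m$. Let $A$ and $B$ be their means, taken under $D$ and $-D$ respectively. We call $|A-e^DB|$ the \emph{defect}. The equilibrium probability of state $1$ differs from $\pi(1)$ by at least the defect divided by $2(1+e^D)$.

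\subsection*{From the defect to the separation time}
We first show that
\begin{equation}\label{eq:twostate}
\tau\le\frac{3(1+e^D)}{|A-e^DB|}+\frac3A+\frac2B .
\end{equation}
An exact chain has transition probabilities satisfying $A^*=e^DB^*$. For any coupling, let $n_i$ be the mean number of times $t<\min(T,n)$ with $\Theta_t=i$. Up and down crossings of a chain differ by at most one, so
\[
|An_0-Bn_1|\le1,\qquad B^*|e^Dn_0-n_1|\le1 .
\]
At state $1$ the chains separate with conditional probability at least $|B-B^*|$, so $|B-B^*|n_1\le1$.

If $B^*\le B/2$, then $n_1\le2/B$ and $n_0\le3/A$. Otherwise $B|e^Dn_0-n_1|\le2$, which gives $|A-e^DB|n_0\le3$ and $n_1\le e^Dn_0+2/B$. Adding $n_0$ and $n_1$ and letting $n\to\infty$ proves Eqn~\ref{eq:twostate}.

\subsection*{Consequences of nondegeneracy}
Put $\omega=m^{1-2b}\ge1$ and $\lambda=1/(2v)$. As $s$ ranges over $I$, $\lambda$ ranges over
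\[
[\lambda_1,\lambda_2]=\big[\omega/(2s_2^2),\ \omega/(2s_1^2)\big].
\]
Let $\varpi$ be $\omega^{m/2}$ times Lebesgue measure on $\R^m$. A ball of radius $R$ has $\varpi$-measure at most $(2\pi e)^{m/2}(R/m^b)^m$. This is at most $e^{(1+o(1))M}$ when $R=O(M)$.

At $D=0$ and $s=s_*$, the sample lies in the ball of radius $r_0=\sqrt2s_*m^b=O(\sqrt m)$ with probability tending to one. Its density with respect to $\varpi$ is at most $e^{O(m)}$. Nondegeneracy therefore gives
\begin{equation}\label{eq:mass}
\int_{|u|\le r_0}a\,d\varpi\ge e^{-O(m)},\qquad\int_{|u|\le r_0}a'\,d\varpi\ge e^{-O(m)}.
\end{equation}
It follows that for $\lambda\in[\lambda_1,\lambda_2]$,
\begin{equation}\label{eq:ABlower}
\min(A,B)\ge\exp\{-\lambda(|D|+r_0)^2-O(m)\}.
\end{equation}

\subsection*{The main estimate}
Let $\ell=0$ for the first assertion of Theorem~\ref{thm:lower}, and $\ell=1$ for the second. Fix $r>2-\ell$ and $t>r^2/\Gamma$, and set
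\[
d=\ell M,\qquad\eta=\frac{r-\ell}{2(r+\ell)},\qquad D=D(\lambda)=d+\frac{\eta}{2\lambda}.
\]
When $\ell=0$ we have $D=v/2$, which is at most $L$ for large $m$. We claim that for all large $m$,
\begin{equation}\label{eq:claim}
|A-e^DB|>e^{-tM^2\lambda}\quad\text{for some }\lambda\in[\lambda_1,\lambda_2].
\end{equation}
Given this, Eqns~\ref{eq:twostate} and \ref{eq:ABlower} yield $\log\tau\le(t+o(1))M^2\lambda$ at that $\lambda$, because $t>\ell^2$. So $\limsup\Lambda_m\le t/2$. Letting $t$ decrease to $(2-\ell)^2/\Gamma$ proves Theorem~\ref{thm:lower}.

Suppose then that Eqn~\ref{eq:claim} fails along a subsequence. We write the defect as the Laplace transform of a difference $\mu-\nu$ of positive measures. We show that $\mu$ and $\nu$ must nearly agree around $r^2M^2$, and then that $\nu$ is much larger there.

\subsection*{The defect as a Laplace transform}
Let $\mu$ and $\mu'$ be the images under $u\mapsto|u|^2$ of the measures
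\[
a(u+de_1)\,e^{\eta u_1}\varpi(du)\qquad\text{and}\qquad a'(u-de_1)\,e^{-\eta u_1}\varpi(du).
\]
Denote Laplace transforms by hats. Completing the square gives, for every $\lambda>0$,
\begin{equation}\label{eq:laplace}
\hat\mu(\lambda)=(\pi\omega/\lambda)^{m/2}e^{\eta^2/(4\lambda)}A,\qquad
\hat\mu'(\lambda)=(\pi\omega/\lambda)^{m/2}e^{\eta^2/(4\lambda)}B .
\end{equation}
Next, $e^{\eta/(2\lambda)}=1+\int_0^\infty e^{-\lambda S}k(S)\,dS$, where
\[
k(S)=\sum_{n\ge1}\frac{(\eta/2)^nS^{n-1}}{n!\,(n-1)!}.
\]
The function $k$ is positive and increasing. Keeping the term $n=\lceil\sqrt{\eta S/2}\,\rceil$ and using Stirling's formula,
\begin{equation}\label{eq:k}
\log k(S)\ge\sqrt{2\eta S}-O(\log S)\qquad(S\to\infty).
\end{equation}

Let $\nu=e^d(\mu'+k*\mu')$, so that $\hat\nu=e^{D(\lambda)}\hat\mu'$. The function $\Delta=\hat\mu-\hat\nu$ is analytic in $\re\lambda>0$. Since $A,B\le1$, Eqn~\ref{eq:laplace} gives $\hat\mu(1/M)+\hat\nu(1/M)\le e^{O(M)}$. Together with our supposition, this shows that for some constant $C_1$,
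\begin{equation}\label{eq:twobounds}
\begin{aligned}
|\Delta(\lambda)|&\le e^{C_1M}&&\text{for }\re\lambda\ge1/M,\\
|\Delta(\lambda)|&\le e^{C_1M-tM^2\lambda}&&\text{for }\lambda\in[\lambda_1,\lambda_2].
\end{aligned}
\end{equation}

\subsection*{Continuation to large variances}
We use a form of the classical two-constants argument. Put $p_i=\lambda_i-1/M$. On the domain $\{\re z>0\}\setminus[p_1,p_2]$ define
\[
\Phi(z)=z-z\left(\frac{z^2-p_1^2}{z^2-p_2^2}\right)^{1/2},
\]
with the principal root. The quotient avoids $(-\infty,0]$ on this domain, so $\Phi$ is analytic.

For $z$ in the open first quadrant the quotient has argument in $(-\pi,0)$, so the subtracted term has positive real part. By symmetry and continuity, $\re\Phi(z)\le\re z$ throughout the domain. Also $\re\Phi=0$ on the imaginary axis, and $\Phi(z)\to0$ as $z\to\infty$. By Eqn~\ref{eq:twobounds}, the subharmonic function
\[
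\log|\Delta(z+1/M)|-C_1M+tM^2\re\Phi(z)
\]
has upper limit at most zero at every boundary point, including infinity. By the maximum principle it is nonpositive.

The number $p_1$ is bounded away from zero, and $1-p_1/p_2\to\Gamma$. Near the origin $\Phi'(z)=1-p_1/p_2+O(|z|^2/p_1^2)$. Integrating horizontally from the imaginary axis gives $\re\Phi(z)=(\Gamma+o(1))\re z$, uniformly for $|z|\le2M^{-1/8}$. With $\beta=M^{-1/2}$ we obtain
\begin{equation}\label{eq:line}
|\Delta(\beta+iy)|\le\exp\{-(t\Gamma+o(1))M^{3/2}\}\qquad\text{for }|y|\le M^{-1/8}.
\end{equation}

Let $S_0=r^2M^2$ and $\phi(S)=\exp\{-(S-S_0)^2/(2M^2)\}$. Then
\[
\phi(S)=\frac M{\sqrt{2\pi}}\int_\R\exp\Big\{(\beta+iy)(S_0-S)+\tfrac12M^2(\beta+iy)^2\Big\}\,dy .
\]
By Fubini's theorem,
\[
\Big|\int\phi\,d(\mu-\nu)\Big|\le Me^{r^2M^{3/2}+M/2}\int_\R|\Delta(\beta+iy)|\,e^{-M^2y^2/2}\,dy .
\]
By Eqn~\ref{eq:line}, the range $|y|\le M^{-1/8}$ contributes at most $\exp\{(r^2-t\Gamma+o(1))M^{3/2}\}$. By Eqn~\ref{eq:twobounds}, the rest contributes at most $\exp\{O(M^{3/2})-M^{7/4}/2\}$. Since $t\Gamma>r^2$,
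\begin{equation}\label{eq:small}
\int\phi\,d(\mu-\nu)\to0 .
\end{equation}

\subsection*{The contradiction}
To bound $\int\phi\,d\mu$, fix $\epsilon>0$. Since $a\le1$, the ball $|u|\le(r+\epsilon)M$ contributes at most $\exp\{(1+\eta(r+\epsilon)+o(1))M\}$. Outside this ball $|u|^2-S_0\ge\epsilon M|u|$, so $\phi(|u|^2)\le e^{-\epsilon^2|u|^2/2}$. That region contributes at most $e^{-\epsilon^2r^2M^2/4}\hat\mu(\epsilon^2/4)$, which tends to zero by Eqn~\ref{eq:laplace}. As $\epsilon$ is arbitrary,
\[
\int\phi\,d\mu\le\exp\{(1+\eta r+o(1))M\}.
\]

On the other side, Eqn~\ref{eq:mass} gives $\mu'([0,(d+r_0)^2])\ge e^{-\eta d-O(m)}$. Since $k$ is increasing and $\phi\ge1/2$ on $[S_0,S_0+1]$,
\[
\int\phi\,d\nu\ge e^{d-\eta d-O(m)}\,k\big(S_0-(d+r_0)^2\big).
\]
The argument of $k$ is $(r^2-\ell^2+o(1))M^2$, and $\eta$ was chosen so that $\sqrt{2\eta(r^2-\ell^2)}=r-\ell$. By Eqn~\ref{eq:k},
\[
\int\phi\,d\nu\ge\exp\{(r-\eta\ell+o(1))M\}.
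\]
The coefficients of $M$ in the two bounds differ by
\[
(r-\eta\ell)-(1+\eta r)=\frac{r+\ell}2-1>0 .
\]
Hence $\int\phi\,d(\nu-\mu)\to\infty$, contradicting Eqn~\ref{eq:small}. This proves Eqn~\ref{eq:claim}, and with it Theorem~\ref{thm:lower}.

\end{document}
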